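\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\pspace}{\textsc{PSPACE}}
\newcommand{\expspace}{\textsc{EXPSPACE}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\Rel}{\mathsf{Rl}}
\newcommand{\Relgap}{\Rel_{\mathrm{gap}}}
\newcommand{\prog}{\mathsf{Prog}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\AB}{\mathtt{AB}}
\newcommand{\Sync}{\mathtt{Sync}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\unzip}{\mathsf{unzip}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\fwd}{\mathsf{fwd}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\arw}{\mathsf{arw}}
\newcommand{\send}{\mathsf{send}}
\newcommand{\recv}{\mathsf{recv}}
\newcommand{\qfinal}{q_{\mathit{final}}}
\newcommand{\reach}{\mbox{$\sigma$-\texttt{Reach}$[\D,\Rel]$}}

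\title{Beyond Single-Threaded Contexts: Verification under TSO with an
Infinite Data Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study control state reachability under total store ordering (TSO) for
programs that compare natural or real numbers by equality, order and gap
constraints. Abdulla, Atig, Furbach and Garg proved the problem
\pspace\ complete for runs with a bounded number of contexts, in each of which
one thread performs all operations and all changes to the memory. We allow each
context to drop one of these two requirements. In a $\cP$-context only the
operations belong to one thread, and in an $\cM$-context only the changes to
the memory do.

For programs with equality and order, we classify all sequences of context
types. For a fixed sequence, reachability is \pspace\ complete if no
$\cM$-context precedes a $\cP$-context, and undecidable otherwise. If a sequence
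of the decidable kind is part of the input, the problem is \expspace\ complete,
already for three threads. For two threads it is \pspace\ complete with an
arbitrary sequence in the input. Finally, for programs that only test
(dis)equality, reachability is decidable for every sequence and any number of
threads.
\end{abstract}

\section{Introduction}

Processors do not make a write visible to all threads at the moment it is
executed. The Total Store Ordering (TSO) model of the x86 architecture
\cite{SSONM10} describes this by giving each thread an unbounded FIFO buffer.
A write first enters the buffer, and a separate \emph{update} step later moves
it to the shared memory. A run therefore interleaves two kinds of activity: the
operations of the threads and the updates from their buffers.

Many concurrent algorithms also rely on unbounded data, such as tickets, time
stamps and version numbers. Abdulla, Atig, Furbach and Garg \cite{AAFG24}
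introduced a model that combines such data with TSO. Its threads copy and guess
natural or real numbers, and compare them by equality, order and gap
constraints. They showed that state reachability is undecidable, even with
equality and disequality alone. Their main theorem is that the problem becomes
\pspace\ complete for runs with $k$ contexts ($k$ in unary), and they name more
expressive under-approximations as future work.

A context in \cite{AAFG24} restricts both kinds of activity: a single thread
executes operations, and only this thread changes the memory. We call this a
\emph{$\cC$-context}. With $k$ such contexts, a thread observes at most $k$
states of the memory produced by the other threads. Thus a producer that streams
data to a consumer needs a context switch for every item.

In this paper, we determine how far the two restrictions can be separated. In a
\emph{$\cP$-context}, one thread executes operations while all buffers may
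update the memory. In an \emph{$\cM$-context}, one thread changes the memory, by
updates or atomic operations, while all threads may compute, read and issue
writes. A single context of either type can carry an unbounded stream of data
between threads. A \emph{pattern} is a word over $\{\cC,\cP,\cM\}$ that lists the
types of the contexts of a run. It is \emph{tame} if no $\cM$ occurs anywhere
before a $\cP$. Our main result (Theorem~\ref{thm:main}) is the following
classification. The upper bounds allow all relations of \cite{AAFG24}, and the
lower bounds use only $=$ and $<$.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
 & fixed pattern & pattern in the input\\
\hline
patterns $\cC^k$ \cite{AAFG24} & \pspace\ complete & \pspace\ complete\\
tame patterns & \pspace\ complete & \expspace\ complete\\
all other patterns & undecidable & undecidable\\
any pattern, two threads & \pspace\ complete & \pspace\ complete\\
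\hline
\end{tabular}
\end{center}

Undecidability and \expspace\ hardness hold for three threads, the latter
already for the patterns $\cP^k$ and for the patterns $\cM^k$. All upper bounds
come from one algorithm. For $n\geq 2$ threads and $k$ contexts, of which $\ell$
are not of type $\cC$, it uses space
$\mathrm{poly}(|\prog|+k)\cdot(n-1)^{O(\ell)}$. The upper bound of \cite{AAFG24}
is the case $\ell=0$.

The buffer abstraction of \cite{AAFG24} rests on the fact that only boundedly
many buffered writes can ever be read. This fails for $\cP$- and $\cM$-contexts,
so our abstraction keeps some writes in queues. We then cut a run into a bounded
number of pieces whose communication graph is a forest. These pieces can be
executed side by side, with each message consumed at the moment it is produced.
This leaves a machine with finitely many variables, of which we only record the
relative order.

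As a second contribution, we show that the undecidability depends on the order
relation. With equality and disequality only, reachability is decidable for all
patterns (Theorem~\ref{thm:eq}). We do not determine the complexity of this
case.

\section{Related Work}

Context bounding goes back to \cite{QR05}. Over a finite data domain,
unrestricted reachability under TSO is decidable and non-primitive recursive
\cite{ABBM10}. The papers \cite{ABP11,ABP14} reduce several bounded analyses of
TSO to problems under sequential consistency. Contexts that restrict only the
operations, our $\cP$-contexts, are due to \cite{ABP14}, which studies them for
finite data. Our $\cM$-contexts are the TSO analogue of the single-writer stages
of \cite{ABKS14}.

The closest work is \cite{AAFG24}, whose model we use unchanged. From
\cite{ABP11,AAFG24} we take the idea of guessing the context in which a write
leaves its buffer and storing the last write per variable and context. From
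\cite{AAFG24} we also take the treatment of an atomic operation as a guarded
write, and the observation that gap constraints can be weakened to order
constraints.

The paper \cite{LMP08} proves decidability of context bounded reachability for
queue systems with finitely many message values. Its contexts are essentially
the splitting factors of Section~\ref{sec:upper}. That forest-shaped networks
can be executed with immediate delivery is known from \cite{LMP08,HLMS12}, and
guessing intermediate configurations to be checked at the end is the technique
of \cite{LR09}. Our cutting lemma makes these ideas applicable to TSO runs with
data, and its count of the pieces yields the space bound.

The paper \cite{AAA16} shows that lossy channel systems with data are
undecidable, and that they are decidable for a bounded number of phases in which
processes either only send or only receive. In our contexts a thread consumes
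and produces data at the same time. More recent work treats bounded context
switching under Release/Acquire \cite{CP26a} and weak memory executions of
bounded treewidth over finite data \cite{CP26b}. To our knowledge, no earlier
work covers $\cP$- or $\cM$-contexts over an infinite domain.

\section{Total Store Order (TSO)}\label{sec:tso}

We recall the model of \cite{AAFG24}. The data domain $\D$ is $\N$ or
$\mathbb{R}$. For $c\in\N$, let $d<_c d'$ mean $d+c<d'$ and let $d\leq_c d'$
mean $d+c\leq d'$. Throughout, $\Rel$ is a subset of
$\Relgap=\{=,\neq,<,\leq,<_c,\leq_c\mid c\in\N\}$, the set called
$\Rel_{\leq n}$ in \cite{AAFG24}.

\paragraph*{Programs}
A program $\prog$ has finitely many shared variables and $n$ threads. Adding an
idle thread if necessary, we assume $n\geq 2$. A thread is a finite automaton
with its own finite set of registers. Each transition carries one
\emph{operation}: a copy $r:=r'$, an assignment $r:=\circledast$ of an arbitrary
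value, a test $\mathsf{rl}(r,r')$ with $\mathsf{rl}\in\Rel$, a read $\rd(x,r)$, a
write $\wt(x,r)$, or an atomic read write $\arw(x,r,r')$. Here $x$ is a shared
variable and $r,r'$ are registers of the thread. The first three kinds of
operation are \emph{local}.

\paragraph*{TSO Semantics}
A configuration consists of the thread states, the register values, a memory
$\Mem$ that maps the shared variables to $\D$, and one buffer per thread. A
buffer is a sequence of entries $(x,d)$, listed from oldest to newest. Initially,
the threads are in their initial states, all values are $0$ and all buffers are
empty. A step of thread $t$ is an operation of $t$ or an update of $t$.
\begin{itemize}
\item Local operations act on the registers. A test is enabled only if it holds.
\item $\wt(x,r)$ appends $(x,d)$ to the buffer of $t$, where $d$ is the value of
$r$.
\item $\rd(x,r)$ loads into $r$ the value of the newest entry for $x$ in the
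buffer of $t$, or $\Mem(x)$ if there is none.
\item $\arw(x,r,r')$ is enabled if the buffer of $t$ is empty and $\Mem(x)$ is
the value of $r$. It sets $\Mem(x)$ to the value of $r'$.
\item An update removes the oldest entry $(x,d)$ from the buffer of $t$ and sets
$\Mem(x)$ to $d$.
\end{itemize}
The steps that \emph{modify the memory} are the updates and the $\arw$
operations.

\paragraph*{Contexts}
A possibly empty sequence of consecutive steps is
\begin{itemize}
\item a \emph{$\cC$-context} with owner $t$ if all its steps are steps of $t$;
\item a \emph{$\cP$-context} with owner $t$ if all its operations are operations
of $t$;
\item an \emph{$\cM$-context} with owner $t$ if all its steps that modify the
memory are steps of $t$.
\end{itemize}
A \emph{pattern} is a word $\sigma=\sigma_1\dots\sigma_k$ over
$\{\cC,\cP,\cM\}$ with $k\geq1$. It is \emph{tame} if there are no $i<j$ with
$\sigma_i=\cM$ and $\sigma_j=\cP$. A \emph{$\sigma$-run} is a run
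$\pi_1\dots\pi_k$ from the initial configuration in which each $\pi_i$ is a
$\sigma_i$-context with some owner $t_i$.

\paragraph*{The Reachability Problem}
The problem \reach\ asks, for a program over $(\D,\Rel)$ and a state $\qfinal$ of
one of its threads, whether some $\sigma$-run ends with that thread in
$\qfinal$. When $\sigma$ is part of the input, it is written letter by letter.
For $\sigma=\cC^k$ this is the problem $\mathsf{CB}(k)$-\texttt{Reach} of
\cite{AAFG24}.

\section{A Reliable Channel Protocol}\label{sec:channel}

The following protocol illustrates the new contexts and underlies our lower
bounds. It lets one thread send a word over a finite alphabet to another thread,
without losses and without acknowledgements. Each letter is linked to its
predecessor by a data value, in the spirit of \cite{AAA16}, and the receiver
validates its read as with Lamport's version numbers \cite{Lam77}.

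A \emph{channel} has a shared variable $x$ and a shared variable $y_a$ for each
letter $a$. Only the sender writes to them. The sender has registers $s,s'$ and
the receiver has registers $r,r',r''$. Different channels use disjoint variables
and registers.
\begin{align*}
\send(a):\quad & \wt(x,s);\ \ s':=\circledast;\ \ s<s';\ \ s:=s';\ \ \wt(y_a,s)\\
\recv(a):\quad & \rd(y_a,r');\ \ r<r';\ \ \rd(x,r'');\ \ r''=r;\ \ r:=r'
\end{align*}

\begin{lemma}\label{lem:channel}
Let $a_1,a_2,\dots$ be the letters sent on a channel in a TSO run.
\begin{enumerate}
\item The $j$-th completed receive, if it exists, is $\recv(a_j)$.
\item If $j-1$ receives are completed and exactly the writes of the first $j$
sends on this channel have reached the memory, then $\recv(a_j)$ can be executed
without further updates.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0=d_0<d_1<\cdots$ be the successive values of $s$. The $j$-th send writes
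$(x,d_{j-1})$ and then $(y_{a_j},d_j)$. We show by induction that the $j$-th
receive has the letter $a_j$ and leaves $r=d_j$. Let it be $\recv(a)$. It starts
with $r=d_{j-1}$, and both of its reads access the memory. By the test $r<r'$,
the first read returns some $d_i$ with $i\geq j$ and $a_i=a$. At that moment
$(x,d_{i-1})$ has reached the memory, so the second read returns at least
$d_{i-1}$. The test $r''=r$ gives $d_{j-1}\geq d_{i-1}$, and hence $i=j$. In the
situation of the second claim we have $r=\Mem(x)=d_{j-1}$ and
$\Mem(y_{a_j})=d_j$, so both tests succeed. \qed
\end{proof}

A sender \emph{closes} a channel by sending a special last letter $\dashv$. A
receiver that obtains $\dashv$ has obtained the whole word. To \emph{deliver} a
message means to perform the two updates of its send and then the receive.

Consider a producer that sends letters and a consumer that reaches $\qfinal$
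after receiving $2^m$ of them. The consumer counts in binary, using $m$ registers
that hold $0$ or a fixed positive value. The state $\qfinal$ is reachable with
the pattern $\cM$, and also with the pattern $\cC\cP$. With $\cC^k$ it requires
$k\geq 2^m$, because $x$ must change between any two receives.

\section{State Reachability for Patterns that are not Tame}\label{sec:undec}

An $\cM$-context can distribute the contents of one buffer over two buffers, and
a later $\cP$-context can compare these two buffers.

\begin{theorem}\label{thm:undec}
If $\sigma$ is not tame and $\{=,<\}\subseteq\Rel$, then \reach\ is undecidable,
even for three threads.
\end{theorem}
\begin{proof}
We reduce from Post's correspondence problem. Given pairs of words
$(u_1,v_1),\dots,(u_p,v_p)$, we build threads $A$, $B_1$ and $B_2$, with a channel
from $A$ to each $B_j$ and a channel back. Thread $A$ guesses a nonempty sequence
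of indices. For each index $i$ it sends $u_i$ to $B_1$ and $v_i$ to $B_2$, and at
the end it closes both channels. Each $B_j$ sends back every letter it receives.
Then $A$ repeatedly receives a letter from $B_1$ and the same letter from $B_2$.
It enters $\qfinal$ when this letter is $\dashv$.

By Lemma~\ref{lem:channel}, every run that reaches $\qfinal$ yields a solution.
Conversely, suppose there is a solution. In an $\cM$-context owned by $A$, thread
$A$ performs all its sends, and the messages are delivered one by one. The
replies stay in the buffers of $B_1$ and $B_2$. In a later $\cP$-context owned by
$A$, the replies are delivered alternately from the two buffers. All other
contexts of $\sigma$ are left empty. \qed
\end{proof}

\section{Context Bounded Analysis}\label{sec:cb}

We now treat tame patterns, and arbitrary patterns for two threads. We first
prove \expspace\ hardness by a reduction from a tiling problem. For the upper
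bound, we replace the buffers by queues that are used in a restricted way, then
remove the queues, and finally abstract the data.

\subsection{Lower-bound}

An instance of \emph{exponential corridor tiling} consists of a finite set
$\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, tiles $\theta_0,\theta_1$,
and a number $m\geq1$ in unary. The question is whether, for some $h\geq1$, there
is an array of tiles with $h$ rows and $2^m$ columns such that horizontal
neighbours are in $H$, vertical neighbours are in $V$, the first row starts with
$\theta_0$, and the last row starts with $\theta_1$. This problem is
\expspace\ complete \cite{vEB97}.

We define two tests on words over $\Theta\times\{0,1\}$. A word passes the
\emph{row test} if it consists of $h\geq1$ rows of length $2^m$ that satisfy the
conditions on $H$, $\theta_0$ and $\theta_1$, and its second component is $1$
exactly in the first row. It passes the \emph{column test} if
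$(\theta,\theta')\in V$ whenever a letter $(\theta,b)$ is directly followed by
$(\theta',0)$. A thread of polynomial size can perform either test letter by
letter, using a binary counter for the row test.

For a word $w$ of even length, let $\unzip(w)$ consist of the letters at the
positions $0,2,4,\dots$ followed by those at the positions $1,3,5,\dots$. Let
$|w|=h2^m$. By induction on $j\leq m$, the word $\unzip^j(w)$ lists, for
$c=0,\dots,2^j-1$ in turn, the letters of $w$ at the positions congruent to $c$
modulo $2^j$. The induction step uses that these $2^j$ blocks have even length
when $j<m$. So $\unzip^m(w)$ lists the array column by column, and the second
component marks the start of each column. Hence a tiling exists if and only if
\begin{equation}\label{eq:tiling}
\text{some $w$ passes the row test and $\unzip^m(w)$ passes the column test.}
\end{equation}

\paragraph*{The program}
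There are three threads $A_0$, $A_1$ and $B$. We write $A_j$ for
$A_{j\bmod 2}$. For $j=0,\dots,m$, thread $A_j$ executes \emph{stage} $j$, which
handles a word $w_j$ letter by letter. Each thread executes its stages in
increasing order. For each $j<m$ there are three channels:
\[
e_j\colon A_j\to B,\qquad f_j\colon B\to A_{j+1},\qquad g_j\colon A_j\to A_{j+1}.
\]
Thread $B$ copies $e_j$ to $f_j$, including $\dashv$, for $j=0,\dots,m-1$ in
turn. Stage $0$ guesses $w_0$. Stage $j<m$ distributes $w_j$ over $e_j$ and $g_j$
and closes both, closing $g_j$ as its last action. Stage $j+1$ assembles
$w_{j+1}$ from $f_j$ and $g_j$, and finishes only after receiving $\dashv$ on
both. Stages $0$ and $m$ each perform one of the tests. Stage $0$ closes $g_0$
only if its test succeeds, and stage $m$ finishes in $\qfinal$ only if its test
succeeds. We give two versions of this program, both of polynomial size.

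\paragraph*{The version for $\cM^{2m}$}
Stage $0$ performs the row test and stage $m$ the column test. Stage $j$ sends
the letters at even positions on $g_j$ and the others on $e_j$. Stage $j+1$ reads
all of $g_j$ and then all of $f_j$. By Lemma~\ref{lem:channel}, every run that
reaches $\qfinal$ has $w_{j+1}=\unzip(w_j)$ for all $j<m$, so $w_0$ witnesses
\eqref{eq:tiling}.

Conversely, let $w_0$ be a witness. Stage $0$ runs at the start of the first
context. For $j<m$, context $2j+1$ is owned by $A_j$, whose buffer holds exactly
the output of stage $j$. This output is delivered to $B$ and to stage $j+1$,
whose own writes stay buffered. Context $2j+2$ is owned by $B$. It delivers
$f_j$, and stage $j+1$ finishes.

\paragraph*{The version for $\cP^{2m+1}$}
Stage $0$ performs the column test and stage $m$ the row test. Stage $j$ sends a
guessed prefix of $w_j$ on $e_j$, closes $e_j$, and sends the rest on $g_j$. Stage
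$j+1$ reads alternately from $f_j$ and $g_j$, starting with $f_j$, and checks
that the two words have the same length. Every run that reaches $\qfinal$ has
$w_j=\unzip(w_{j+1})$ for all $j<m$, so $w_m$ witnesses \eqref{eq:tiling}.

Conversely, let $w$ be a witness and put $w_j=\unzip^{m-j}(w)$. The first context
executes stage $0$ without updates. For $j<m$, context $2j+2$ is owned by $B$ and
delivers $e_j$, while the writes of $B$ stay buffered. Now the buffers of $B$ and
$A_j$ hold exactly the messages of $f_j$ and $g_j$. Context $2j+3$ is owned by
$A_{j+1}$ and delivers these messages alternately to stage $j+1$, whose writes
stay buffered.

\medskip
We have proved the following.

\begin{theorem}\label{thm:hard}
Let $\{=,<\}\subseteq\Rel$. With $\sigma$ in the input, \reach\ is
\expspace\ hard for three threads, both for $\sigma\in\cP^+$ and for
$\sigma\in\cM^+$.
\end{theorem}

\subsection{Upper-bound}\label{sec:upper}

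We first pass to a dense domain. Let $\E=\mathbb{Q}_{\geq0}$ if $\D=\N$, and
$\E=\mathbb{Q}$ if $\D=\mathbb{R}$. Obtain $\prog'$ from $\prog$ by replacing
$\leq_0$ with $\leq$, and all other relations $<_c$ and $\leq_c$ with $<$.

\begin{lemma}\label{lem:dense}
The $\sigma$-runs of $\prog$ over $\D$ and the $\sigma$-runs of $\prog'$ over
$\E$ reach the same states.
\end{lemma}
\begin{proof}
A run contains finitely many values. Given a run of $\prog$, map its values into
$\E$ by a strictly increasing map that fixes $0$. This gives a run of $\prog'$.
Given a run of $\prog'$, multiply its values by a common denominator and by
$c+1$, where $c$ bounds the constants of $\prog$. Distinct values become integers
in $\D$ that differ by more than $c$, so all original tests succeed. Neither
transformation affects the contexts. \qed
\end{proof}

From now on we work with $\prog'$ over $\E$. We fix an arbitrary pattern $\sigma$
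of length $k$ and owners $t_1,\dots,t_k$.

\paragraph*{Construction of the abstract machine}
The \emph{deadline} of a write is the number of the context in which it leaves
its buffer, or $k+1$ if it never does. A deadline $j$ is \emph{admissible} for
thread $t$ if $j=k+1$, $\sigma_j=\cP$, or $t_j=t$. A write of $t$ with deadline
$j\leq k$ is \emph{public} if
\[
(\sigma_j=\cP\text{ and }t_j\neq t)\quad\text{or}\quad
(\sigma_j=\cM\text{ and }t_j=t).
\]
All other writes are \emph{private}. The public writes are those that reach the
memory while another thread may be reading. The \emph{summary} of a sequence of
entries is obtained by deleting each entry that is followed by a later entry for
the same variable.

The machine $\AB$ has one FIFO queue per thread, which holds its public writes.
Its \emph{local configuration} consists of the number $i$ of the current context,
the current phase (see below), the thread states, the registers, the memory, and
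a list $S(t,j)$ for each thread $t$ and each $1\leq j\leq k+1$. This list stores
the summary of the writes of $t$ with deadline $j$. Let $\view(t,x)$ be the value
of the last entry for $x$ in $S(t,i)\cdots S(t,k+1)$, or $\Mem(x)$ if there is
none. In context $i$ the machine has the following steps. Those that simulate an
operation also change the thread state.
\begin{description}
\item[Local operation.] As under TSO.
\item[Read] $\rd(x,r)$ of $t$. Set $r$ to $\view(t,x)$.
\item[Write] of a value $d$ to $x$ by $t$. Choose an admissible $j\geq i$ such
that $S(t,j')$ is empty for all $j'>j$. Replace $S(t,j)$ by the summary of
$S(t,j)\cdot(x,d)$. If the write is public, send $(x,d,j)$ on queue $t$.
\item[Public update] of $t$. Receive a message $(x,d,i)$ from queue $t$ and set
$\Mem(x)$ to $d$.
\item[Private update,] if $\sigma_i\neq\cM$. Remove the first entry $(x,d)$ of
$S(t_i,i)$ and set $\Mem(x)$ to $d$.
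\item[Immediate] $\arw(x,r,r')$ of $t_i$, if $\sigma_i\neq\cM$. Require that
$S(t_i,j)$ is empty for all $j\geq i$ and that $\Mem(x)=r$. Set $\Mem(x)$ to
$r'$.
\item[Deferred] $\arw(x,r,r')$ of $t_i$, if $\sigma_i=\cM$. Require that
$S(t_i,j)$ is empty for all $j>i$ and that $\view(t_i,x)=r$. Proceed as for a
write of $r'$ to $x$ with deadline $i$.
\end{description}
A $\cC$-context is simulated by one \emph{phase}, which allows operations of
$t_i$ and private updates. The phase of a $\cP$-context also allows public
updates of the threads other than $t_i$. An $\cM$-context has two phases. Its
\emph{issuing phase} allows only operations of $t_i$. The subsequent
\emph{publishing phase} allows public updates of $t_i$ and all operations of the
other threads except $\arw$.

The machine moves to the next phase non-deterministically. To leave a context $i$
with $\sigma_i\neq\cM$, it requires $S(t_i,i)$ to be empty. On leaving any context
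$i$, it clears all lists $S(t,i)$. It starts in context $1$ with the initial
states and values, and with empty lists and queues. A local configuration is
\emph{final} if context $k$ has been left and the target thread is in $\qfinal$.
A run is \emph{accepting} if it ends in a final local configuration with empty
queues.

\begin{lemma}\label{lem:ab}
A $\sigma$-run with owners $t_1,\dots,t_k$ reaches $\qfinal$ if and only if $\AB$
has an accepting run.
\end{lemma}

The proof is in Appendix~\ref{app:ab}. Each list has at most one entry per
variable. So a local configuration can be stored in $z$ bits and $z$ data values,
with $z$ polynomial in $|\prog|+k$ and unused values set to $0$. A step is either
\emph{internal}, or sends one message, or receives one message. Apart from the
availability of a received message, the validity of a step depends only on the
finite components and on the relative order of $0$ and the data values involved.
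It can be checked from these in polynomial time.

\subsubsection{Queue Abstraction}
A factor of a run of $\AB$ is \emph{merging} if there is a queue $q$ such that
the factor sends only on $q$ and does not receive from $q$. It is
\emph{splitting} if there is a queue $q$ such that it receives only from $q$ and
does not send on $q$. In both cases we call $q$ its \emph{designated} queue.

The phase of a $\cP$-context is merging, and a publishing phase is splitting. The
remaining phases send on one queue and receive nothing, so they are both, since
$n\geq2$. For $n=2$ the two notions coincide. Hence, if $\sigma$ is tame or
$n=2$, every run consists of merging phases followed by splitting phases.

A \emph{division} of a run is a factorisation into nonempty \emph{pieces},
numbered $1,\dots,N$ from left to right. Its \emph{graph} is the simple
undirected graph that joins two pieces if a message sent in one is received in
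the other. The division is \emph{tree-like} if no message is sent and received in
the same piece, all messages between two given pieces use the same queue, and the
graph is a forest.

\begin{lemma}\label{lem:cut}
Let a run of $\AB$ be a concatenation of $K$ factors, first merging ones and then
splitting ones, of which at most $\ell$ contain a receive. Then the run has a
tree-like division that refines these factors and has at most
\[
2(K+1)\bigl(1+n(\ell+1)(n-1)^{\ell}\bigr)
\]
pieces. If all factors are merging, the division can be chosen such that (a) the
messages sent by a piece are either all received in a single piece or all left in
the queue, and (b) no factor without sends is subdivided.
\end{lemma}

The idea is to cut at the ends of the factors and to propagate the cuts along the
messages, backwards in the merging part and forwards in the splitting part. The
proof is in Appendix~\ref{app:cut}.

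Next we define a machine $\Sync(N)$ without queues, which executes $N$ pieces side
by side. Its configurations consist of $N$ local configurations of $\AB$, called
\emph{components}, and a set $U_q\subseteq\{1,\dots,N\}^2$ for each queue $q$.
These sets are initially empty. A step is an internal step of one component or a
\emph{handshake} $(a,b)$ on a queue $q$, where $a<b$. In a handshake, component
$a$ takes a step that sends a message on $q$, and component $b$ takes a step that
receives the same message from $q$. The handshake requires
\begin{equation}\label{eq:fifo}
a'\leq a\iff b'\leq b\qquad\text{for all }(a',b')\in U_q,
\end{equation}
and it adds $(a,b)$ to $U_q$. We say that $\Sync(N)$ \emph{accepts} if it has a
run that takes the components from $(s_1,\dots,s_N)$ to $(s_2,\dots,s_{N+1})$,
for some local configurations $s_1,\dots,s_{N+1}$ with $s_1$ initial and
$s_{N+1}$ final.

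\begin{lemma}\label{lem:sync}
\begin{enumerate}
\item If $\Sync(N)$ accepts, then $\AB$ has an accepting run.
\item Consider a tree-like division of a run into $N$ pieces. Let $I$ be a union
of trees of its graph such that every message sent by a piece of $I$ is received.
Then $\Sync(N)$ has a run in which each component $a\in I$ executes piece $a$,
the other components are idle, and the handshakes pair each send with its
receive. In particular, $\Sync(N)$ accepts if the divided run is accepting.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Concatenate the steps of the components $1,\dots,N$. The local configurations
match at the joints. Consider two handshakes on $q$, an earlier one $(a',b')$ and
a later one $(a,b)$. In the concatenation, the send of the earlier one comes
first if and only if $a'\leq a$, and its receive comes first if and only if
$b'\leq b$. So \eqref{eq:fifo} says exactly that messages are received in the
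order in which they are sent. Each send precedes its receive because $a<b$. Hence
the concatenation is a run, and it ends with empty queues.

(2) We schedule the steps of the pieces in $I$ such that each piece keeps its
order and each send coincides with its receive. We use induction on the size of
the forest. Remove a piece $a$ with at most one neighbour. Schedule the other
pieces, treating the steps that communicate with $a$ as internal. The messages
between $a$ and its neighbour use one queue, so they occur in the same order in
both pieces. We can therefore pair these steps and insert the remaining steps of
$a$ before, between and after them. Condition \eqref{eq:fifo} holds by the
equivalence shown in (1), since the given run respects the FIFO order. \qed
\end{proof}

\subsubsection{Domain Abstraction}
The \emph{order type} of a tuple over $\E$ records which of $<$, $=$ and $>$ holds
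between any two of its entries, and between each entry and $0$.

\begin{lemma}\label{lem:types}
Acceptance of $\Sync(N)$ is decidable in space polynomial in $N+|\prog|+k$.
\end{lemma}
\begin{proof}
Extend the configurations of $\Sync(N)$ by constant copies of
$s_1,\dots,s_{N+1}$. Abstract an extended configuration to its bits, its sets
$U_q$, and the order type of its $(2N+1)z$ data values. The abstraction has
polynomial size and determines whether the start and end conditions hold. Two
tuples of the same order type are related by an order automorphism of $\E$ that
fixes $0$, and such a map sends steps to steps. Hence every path of abstractions
lifts to a run.

We guess such a path step by step. To take a step, we guess the order type of the
old values together with the new values and the value of the message, check the
step, and drop the values that are no longer stored. Savitch's theorem makes this
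procedure deterministic. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\D\in\{\N,\mathbb{R}\}$ and $\Rel\subseteq\Relgap$. Consider programs with
$n\geq2$ threads and patterns $\sigma$ of length $k$ with $\ell$ letters other
than $\cC$. If $\sigma$ is tame or $n=2$, then \reach\ is decidable in space
\[
\mathrm{poly}(|\prog|+k)\cdot(n-1)^{O(\ell)}.
\]
If moreover $\{=,<\}\subseteq\Rel$, then \reach\ is
\begin{enumerate}
\item \pspace\ complete for each fixed tame $\sigma$, and undecidable for each
other $\sigma$;
\item \expspace\ complete if a tame $\sigma$ is part of the input;
\item \pspace\ complete for two threads, both for each fixed $\sigma$ and for an
arbitrary $\sigma$ in the input.
\end{enumerate}
\end{theorem}
\begin{proof}
We enumerate the sequences of owners. By Lemmas~\ref{lem:dense}
and~\ref{lem:ab}, it suffices to decide for each of them whether $\AB$ has an
accepting run. Such a run has $K\leq2k$ phases, first merging and then splitting
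ones, and at most $\ell$ of them contain a receive. By Lemmas~\ref{lem:cut}
and~\ref{lem:sync}, it exists if and only if $\Sync(N)$ accepts for some
$N\leq2(2k+1)(1+n(\ell+1)(n-1)^\ell)$. Lemma~\ref{lem:types} gives the space
bound. This bound is at most exponential, and it is polynomial if $\ell$ is fixed
or $n=2$.

Reachability is \pspace\ hard for a single thread that uses only local operations
with $=$ and $\neq$ \cite[Section~6.1]{AAFG24}. All runs of such a program are
$\sigma$-runs for every $\sigma$, and a test $r\neq r'$ can be replaced by a
choice between $r<r'$ and $r'<r$. The remaining claims are
Theorems~\ref{thm:undec} and~\ref{thm:hard}. \qed
\end{proof}

\section{Context Bounded Analysis with (Dis)-Equality}\label{sec:eq}

The protocol of Section~\ref{sec:channel} relies on values that never repeat.
Without an order, a program cannot enforce this. If a computation leads from a
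configuration to a renamed copy of it, then iterating the renaming leads back to
the original configuration. We use such cycles to replay the updates of a
publishing phase once for each reading thread. The readers can then take turns,
and a factor with a single reader is merging.

\begin{lemma}\label{lem:replay}
Let $\Rel\subseteq\{=,\neq\}$. From $\AB$ and $K$ one can compute a number $F(K)$
with the following property. Let $\pi_1\pi_2$ be a run of $\AB$, where $\pi_1$
consists of at most $K$ merging factors and $\pi_2$ consists of the updates and
operations of a publishing phase. Then the last configuration of $\pi_1\pi_2$,
including its queues, is reached by a run with at most $F(K)$ merging factors.
\end{lemma}

The proof is in Appendix~\ref{app:replay}.

\begin{theorem}\label{thm:eq}
If $\Rel\subseteq\{=,\neq\}$, then \reach\ is decidable, with an arbitrary pattern
$\sigma$ as part of the input.
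\end{theorem}
\begin{proof}
Fix the owners and go through an accepting run of $\AB$ from left to right. A
change of phase, and each phase that is not a publishing phase, adds one merging
factor. At each publishing phase we replace the prefix that ends with it, using
Lemma~\ref{lem:replay}. We obtain an accepting run that consists of merging
factors only, and their number has a computable bound. By Lemmas~\ref{lem:cut}
and~\ref{lem:sync}, $\AB$ thus has an accepting run if and only if $\Sync(N)$
accepts for some $N$ below a computable bound. Lemmas~\ref{lem:dense},
\ref{lem:ab} and~\ref{lem:types} complete the proof. \qed
\end{proof}

\section{Conclusion}

Either of the two restrictions in the contexts of \cite{AAFG24} is enough, on its
own, to make context bounded reachability under TSO with infinite data decidable.
With equality and order and at least three threads, the two relaxed types of
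context can be combined exactly when no $\cM$-context precedes a $\cP$-context,
and we have given matching complexity bounds. With two threads, or with
(dis)equality only, they can be combined freely.

The complexity for (dis)equality remains open. Our \expspace\ lower bound uses
the order, and the proof of Theorem~\ref{thm:eq} gives no elementary upper bound
when the pattern is part of the input.

\appendix

\section{Proof of Lemma~\ref{lem:ab}}\label{app:ab}

Annotate each buffer entry with its deadline. The $\sigma$-runs with the given
owners are then exactly the runs that obey the restrictions on operations in
each context, together with the following rules. A write in context $i$ chooses
an admissible deadline $j\geq i$ that is at least every deadline in its buffer.
An update in context $i$ removes an entry with deadline $i$. Context $i$ ends
only when no such entry is left. Admissibility enforces the restrictions on
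updates.

Let $\gamma$ be an annotated configuration at the start of context $i$, or after
the last context if $i=k+1$. Let $\alpha_i(\gamma)$ be the configuration of $\AB$
at the same point that has the same states, registers and memory, in which
$S(t,j)$ is the summary of the entries of $t$ with deadline $j$, and in which
queue $t$ holds the public entries of $t$.

\smallskip\noindent\textbf{Claim.}
\emph{Let $\AB$ simulate context $i$ from $\alpha_i(\gamma)$ and leave it. The
resulting configurations that contain no message with deadline $i$ are exactly
the $\alpha_{i+1}(\gamma')$ such that an annotated context $i$ leads from
$\gamma$ to $\gamma'$.}

\smallskip
A message with deadline $i$ can only be received in context $i$, so none survives
this context in an accepting run. Moreover, $\alpha_{k+1}(\gamma)$ has empty
queues, because writes with deadline $k+1$ are private. Hence the lemma follows
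from the claim by induction on $i$. To prove the claim, let $t=t_i$.

\paragraph*{The case $\sigma_i\in\{\cC,\cP\}$}
We relate an annotated configuration and a configuration of $\AB$ inside context
$i$ if
\begin{itemize}
\item their states and registers agree, and each queue holds the public entries
of the corresponding buffer;
\item $S(s,j)$ is the summary of the entries of thread $s$ with deadline $j$,
whenever $j>i$ or $(s,j)=(t,i)$;
\item their memories agree on all variables that do not occur in $S(t,i)$.
\end{itemize}
This relation holds at the start. We show that either side can match the steps of
the other while preserving it.

Local operations and writes match directly. Note that a write removes no variable
from $S(t,i)$. For a read of $x$, the newest entry for $x$ in the buffer of $t$ is
the last entry for $x$ in $S(t,i)\cdots S(t,k+1)$. If there is none, the memories
agree on $x$. For an $\arw$, the buffer of $t$ is empty if and only if all these
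lists are empty, and in that case the memories agree everywhere.

The entries with deadline $i$ of a thread $s\neq t$ exist only if $\sigma_i=\cP$.
They are public, and they are the oldest entries of both its buffer and its queue.
So its updates match the public updates, and both sides write the same value to
the same variable.

It remains to consider an update of $t$, which removes an entry $(x,d)$ with
deadline $i$. Call the entry \emph{shadowed} if the buffer contains a later entry
for $x$ with deadline $i$. Removing a shadowed entry leaves the summary unchanged
and changes the memory only at $x$, which occurs in $S(t,i)$. The machine matches
this by doing nothing. An oldest entry that is not shadowed is the first entry of
$S(t,i)$. Its removal is matched by a private update, after which the memories
agree on $x$. Conversely, a private update is matched by updating the
corresponding entry after the entries in front of it, all of which are shadowed.

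Finally, no entry with deadline $i$ is left if and only if $S(t,i)$ is empty and
no message has deadline $i$. In that case the memories agree, and clearing the
lists $S(s,i)$ yields $\alpha_{i+1}(\gamma')$.

\paragraph*{The case $\sigma_i=\cM$}
Let the \emph{TSO view} of $t$ map each variable to the value that a read by $t$
would return. No other thread modifies the memory in this context. An update of
$t$ does not change the TSO view either: it leaves a newer entry for the same
variable in the buffer, or it moves the visible value to the memory. So the TSO
view changes only at writes and $\arw$ operations of $t$, which set their variable
to the written value. In the issuing phase, $\view(t,\cdot)$ has the same initial
value and changes in the same way.

A thread $s\neq t$ has no entry with deadline $i$. Its lists therefore summarise
its buffer throughout the context, and its operations have the same effect on both
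sides whenever the memories agree.

Suppose an annotated context is given. Let $\rho$ be the sequence of operations of
$t$. Let $\eta$ be the sequence of operations of the other threads and of
modifications of the memory, in which each $\arw$ is regarded as an update. The
issuing phase can execute $\rho$ with the same deadlines. Indeed, at an $\arw$ the
buffer of $t$ is empty, so $t$ has no entry with a deadline above $i$ and its TSO
view is the memory. After $\rho$, the messages with deadline $i$ are at the front
of queue $t$. They are the initial entries with deadline $i$, followed by the
writes with deadline $i$ and the $\arw$ operations of $\rho$ in program order.
This is the order in which they modify the memory under TSO, since the buffer is
FIFO and is empty at each $\arw$. So the publishing phase can execute $\eta$, and
the machine arrives at $\alpha_{i+1}(\gamma')$.

Conversely, suppose the two phases execute $\rho$ and $\eta$ and leave no message
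with deadline $i$. Write
\[
\rho=\rho_0\,a_1\,\rho_1\cdots a_p\,\rho_p,\qquad
\eta=\eta_0\,u_1\,\eta_1\cdots u_p\,\eta_p,
\]
where $a_1,\dots,a_p$ are the deferred $\arw$ operations and $u_j$ receives the
message sent by $a_j$. We show that
\[
\rho_0\,\eta_0\;a_1\,\rho_1\,\eta_1\;\cdots\;a_p\,\rho_p\,\eta_p
\]
is an annotated context. The updates in $\eta_j$ are exactly those of the writes
with deadline $i$ issued in $\rho_j$, preceded for $j=0$ by those of the initial
entries with deadline $i$. So each of them finds its entry at the front of the
buffer. For $j<p$, the guard of $a_{j+1}$ excludes entries with larger deadlines,
and hence the buffer of $t$ is empty after $\eta_j$. The memory then equals the
TSO view, so $a_{j+1}$ is enabled, and it modifies the memory as $u_{j+1}$ does.
The reads of $t$ return the same values as in $\rho$ because the views agree. The
other threads see the same memory as in $\eta$. At the end, exactly the entries
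with deadlines above $i$ remain, and the configuration $\gamma'$ reached is mapped
by $\alpha_{i+1}$ to that of the machine. \qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

A \emph{cut} is a position between two steps of the run, or one of its ends. The
\emph{boundaries} are the at most $K+1$ ends of the given factors. Let $\mu$ be
the boundary between the merging and the splitting factors. If all factors are
merging, let $\mu$ be the end of the run. For each queue $q$ we define two partial
maps.
\begin{itemize}
\item For a cut $g\leq\mu$, take the last message received from $q$ before $g$.
Then $\back_q(g)$ is the cut directly after its send.
\item For a cut $g\geq\mu$, take the first message sent on $q$ after $g$. Then
$\fwd_q(g)$ is the cut directly before its receive.
\end{itemize}
Where defined, $\back_q(g)<g$ and $\fwd_q(g)>g$. We divide the run at the least
set $\Gamma$ of cuts that contains the boundaries and is closed under these maps.

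\paragraph*{The number of pieces}
Every $g\in\Gamma$ with $g\leq\mu$ is the end of a chain $g_0,\dots,g_h$ in which
$g_0$ is a boundary and $g_{j+1}=\back_{q_j}(g_j)$. Take a shortest such chain and
let $1\leq j<h$. By minimality, $g_j$ lies strictly inside a factor. This factor
receives from $q_j$, since otherwise $g_{j+1}$ would also be the image of its left
boundary. So $q_j$ is one of the $n-1$ queues that are not designated. The factor
does not send on $q_j$, and hence $g_{j+1}$ is at or before its left boundary.

It follows that $g_1,\dots,g_{h-1}$ lie in distinct factors that contain a
receive, so $h\leq\ell+1$. There are $n$ choices for $q_0$ and at most $n-1$ for
each later queue. Thus each boundary accounts for at most
$1+n(\ell+1)(n-1)^\ell$ cuts $g\leq\mu$.

For $g\geq\mu$, take a shortest chain with $g_{j+1}=\fwd_{q_j}(g_j)$. For
$1\leq j<h$, the cut $g_j$ lies strictly inside a factor and directly before a
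receive, so this factor contains a receive. The factor sends on $q_j$, since
otherwise $g_{j+1}$ would be the image of its right boundary. So $q_j$ is not
designated, the factor does not receive from $q_j$, and $g_{j+1}$ is at or after
its right boundary. The same count applies, and the stated bound follows.

\paragraph*{Partners of a piece}
We show two properties.
\begin{enumerate}
\item[(i)] For a piece before $\mu$, either all messages it sends are received in
a single piece before $\mu$, or none of them is received before $\mu$.
\item[(ii)] For a piece after $\mu$, either all messages it receives are sent in a
single piece after $\mu$, or all of them are sent before $\mu$.
\end{enumerate}
A piece before $\mu$ sends on a single queue $q$. If (i) fails, the piece sends a
message $m$ and later a message $m'$, and there is a cut $g\leq\mu$ in $\Gamma$
such that $m$ is received before $g$ and $m'$ is not. The last message received
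from $q$ before $g$ is then sent no earlier than $m$ and before $m'$. So
$\back_q(g)\in\Gamma$ lies strictly inside the piece, which is impossible.

Similarly, a piece after $\mu$ receives from a single queue $q$. If (ii) fails, a
cut $g\geq\mu$ in $\Gamma$ separates the sends of two messages that the piece
receives. Then $\fwd_q(g)$ lies between their receives, which is again impossible.

If all factors are merging, (i) is claim (a). Claim (b) holds because each cut in
$\Gamma$ is then a boundary or directly follows a send.

\paragraph*{The division is tree-like}
No factor sends on a queue from which it receives, so no message stays within a
piece. Suppose piece $a$ sends to piece $b$. Then $a<b$, and $a$ lies before $\mu$
or $b$ lies after $\mu$. In either case all messages from $a$ to $b$ use the same
queue.

Suppose the graph has a cycle, and direct its edges from sender to receiver.
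Assume that some edge $a\to b$ of the cycle has both ends before $\mu$. By (i),
piece $a$ sends only to $b$. So the other edge of the cycle at $a$ is an edge
$a'\to a$ with $a'<a$, again with both ends before $\mu$. Repeating this gives an
infinite descending sequence of pieces, which is impossible. By (ii), the
symmetric argument excludes edges with both ends after $\mu$.

So all edges of the cycle cross $\mu$. Two consecutive edges share a sender before
$\mu$ or a receiver after $\mu$, and hence all edges of the cycle use the same
queue. Let $a$ be the least piece on the cycle and let $b<b'$ be its neighbours on
the cycle. Let $a'>a$ be the other neighbour of $b$. A message from $a$ to $b'$ is
sent before and received after a message from $a'$ to $b$. This contradicts the
FIFO order. \qed

\section{Proof of Lemma~\ref{lem:replay}}\label{app:replay}

Let $t$ be the owner of the context, and call the other $n-1$ threads
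\emph{readers}. An operation of a reader depends only on the memory and on the
reader's own state, registers and lists. It changes only the latter three and may
send on the reader's own queue. A factor that consists of updates of $t$ and
operations of a single reader is merging.

Let $u$ be the sequence of updates in $\pi_2$. If $u$ is empty, we sort $\pi_2$ by
readers and obtain at most $K+n-1$ merging factors. So assume that $u$ is
nonempty.

\paragraph*{The pieces that produce $u$}
The sequence $\pi_1u$ is a run with at most $K+1$ merging factors. Divide it by
Lemma~\ref{lem:cut} into $N$ pieces, where $N$ has a computable bound. By (b), $u$
is the last piece. Let $I$ be the tree of the graph that contains it. By (a), each
piece sends to at most one piece, which we call its parent. The tree $I$ has
$|I|-1$ edges, so $u$ is its only piece without a parent. By (a) again, all
messages sent in $I$ are received. Lemma~\ref{lem:sync} gives a run $\xi$ of
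$\Sync(N)$ that executes the pieces of $I$.

\paragraph*{Pumping}
Since $\Rel\subseteq\{=,\neq\}$, every permutation of $\E$ that fixes $0$ maps
steps of $\Sync(N)$ to steps with the same components, rules and queues. Call two
configurations \emph{similar} if such a permutation maps one to the other. The
permutation can be chosen to move only finitely many values, and then it has
finite order. The number of similarity classes is at most
$Z=2^{Nz+nN^2}(Nz+1)^{Nz}$.

Follow $\xi$ to the last configuration similar to its first one, take one more
step, and repeat. This gives a factorisation
\[
\xi=\xi_1\,e_1\,\xi_2\cdots e_{h-1}\,\xi_h,\qquad h\leq Z,
\]
where each $e_j$ is a single step and each possibly empty $\xi_j$ leads from a
configuration $c_j$ to $p_j(c_j)$, for a permutation $p_j$ of finite order $o_j$.
The run
$\bar\xi_j=p_j(\xi_j)\,p_j^2(\xi_j)\cdots p_j^{o_j-1}(\xi_j)$ leads from
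$p_j(c_j)$ back to $c_j$. Obtain $\xi'$ from $\xi$ by replacing each $\xi_j$ with
$(\xi_j\bar\xi_j)^{n-2}\xi_j$. Then $\xi'$ has the same first and last
configuration as $\xi$. It contains $n-1$ exact copies of each $\xi_j$, and we
assign one to each reader.

\paragraph*{Rebuilding the run}
In $\pi_1u$, replace each piece of $I$ by the steps of its component in $\xi'$.
Call the result $\pi_1'u'$, where $u'$ is again a sequence of updates of $t$. Each
piece keeps its first and last local configuration.

We check the FIFO order. In $\pi_1u$, the messages on a queue form consecutive
blocks, one for each sending piece, and each block is received by a single piece
or not at all. Only the blocks sent by pieces of $I$ change, and the pieces of $I$
receive no other blocks. Each new block has the same sender and receiver as the
old one, and its messages are received in the order in which they are sent. By
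\eqref{eq:fifo}, blocks with a common receiver in $I$ are received in the order of
their senders. Blocks with different receivers keep their order. So $\pi_1'u'$ is
a run. The unreceived messages are unchanged, and hence it ends in the same
configuration as $\pi_1u$. No piece sends on or receives from a new queue, so
$\pi_1'$ still consists of at most $K$ merging factors.

It remains to insert the operations of the readers. Consider an operation of a
reader $s$ that is executed in $\pi_2$ after exactly $\nu$ updates. Take the first
configuration along $\xi$ at which component $N$ has performed $\nu$ updates. It
lies on some $\xi_j$, possibly at one of its ends. We insert the operation at the
point of $u'$ that corresponds to this configuration in the copy of $\xi_j$
assigned to $s$. Operations that land at the same point of $u'$ are ordered as
their copies occur in $\xi'$, and within one copy as in $\pi_2$.

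Each reader now executes the same operations in the same order as in $\pi_2$, and
each operation sees the same memory as before. The updates are not affected by the
insertions. So the new run ends in the same configuration as $\pi_1\pi_2$. Its
publishing phase consists of at most $(n-1)h$ factors with a single reader each,
and these are merging. Thus we can take $F(K)=K+(n-1)Z$, with $Z$ evaluated at the
bound on $N$. \qed

\end{document}
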